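# The 3-dB Threshold of Fixed Subspaces in Bayesian ISAC Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subspace methods for Bayesian integrated sensing and communication (ISAC) add a few sensing directions to the span of $K$ user channels. In this paper, the resulting loss in the angle Bayesian Cramér–Rao bound (BCRB) of $M$ targets is bounded from both sides. A threshold is found for directions fixed before the channels are known. Every loss factor above two is attainable, for every posterior, with a dimension independent of the array size. No such dimension bound exists below two. For fixed $K$ and a fixed factor above two, the worst-case dimension grows as $\exp(\Theta(M^2))$. With $j+4M$ channel-dependent directions, where $j\le K$, the factor $2/(1+\sqrt{j/K})$ is always attainable. Exact constants are then derived for equal transmit and receive arrays of growing size and independent targets with regular posteriors, including Gaussian ones. If communication requires a fraction $\rho<1$ of the power, the best fixed subspace of growing but sublinear dimension has worst-case loss $1+\rho$ in the limit. As $\rho\to1$, no $j$ further directions can guarantee less than $2/(1+\sqrt{j/K})$. In this regime, certified subspace expansion needs at least $(1-2\varepsilon)^2K$ steps in the worst case for a relative gap $\varepsilon<1/2$, however its directions are selected.

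## I. Introduction

Integrated sensing and communication uses one transmit signal to serve users and to probe targets. On a large array, the transmit covariance has many entries, and its optimization is often restricted to a subspace. The span of the user channels is usually kept, since this preserves communication feasibility. What remains is to decide which directions to add, and whether they must be recomputed when the channels change.

For a known target state, the steering vectors and their derivatives form a lossless choice that does not depend on the channels [3]. A lossless structure is also known for extended targets [4]. Further pruning of lossless subspaces is evaluated numerically in [5].

For uncertain targets, Zhao *et al.* [1] show that exact preservation of the posterior responses of a uniform linear array (ULA) requires the whole antenna space. Using the beam count of Attiah and Yu [2], they also show that $\lfloor\sqrt{K^2+d}\rfloor$ added directions contain one optimal design, where $d$ is the rank of the information map. Their algorithm starts from Fisher-sensitivity directions and appends dual-slack eigenvectors until a full-space gap is certified. A similar enrichment is used for continuous apertures in [6]. In the experiments of [1], a fixed Fisher ordering can need many more dimensions than this dynamic rule.

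These results do not determine how well a fixed subspace can perform, or how few expansions a better rule could use. Both limits are studied here. Table I places the answers among the earlier results.

**Table I. Directions added to the channel span.**

| Result | Added directions | Channel-dependent | BCRB guarantee |
|---|---|---|---|
| [3] | $2M$ | no | lossless for a known state |
| [1, Prop. 2], [2] | $\lfloor\sqrt{K^2+d}\rfloor$ | yes | lossless |
| [1, Alg. 1] | up to the full space | yes | a posteriori gap |
| Theorem 1 | independent of array size | no | any factor above 2, none below 2 |
| Theorem 2 | $j+4M$ | yes | factor $2/(1+\sqrt{j/K})$ |

The closest mathematical precedent is the spectral spanner of Indyk *et al.* [7], a small subset of vectors that dominates a given set in the semidefinite order. Their duality step and their use of nearly orthogonal families for lower bounds are followed below. A spanner is not sufficient here, because the probing signal must avoid $K$ unknown channels and coherent combinations of good beams can cancel. This difficulty is resolved by combining maximum-determinant bases [8], peeling [9], and Barvinok's polytope approximation [10]. The rank reductions follow Pataki [11]. Rotating a user beam toward a sensing direction is the mechanism known for one user and a known target from [12], [13].

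The contributions are as follows.

- For arbitrary posteriors, the factor two is shown to be the threshold for channel-independent subspaces of array-independent dimension. Above it, the order $M^2$ of the exponent of that dimension is determined.
- For arbitrary posteriors, the lossless support bound of [1] is extended to a tradeoff between dimension and loss.
- For independent regular targets and large arrays, the constant of this tradeoff is shown to be optimal near full communication load. The worst-case loss of the best fixed subspace is found at every load below one.
- In the same regime, worst-case lower bounds are obtained for the fixed Fisher ordering and for every expansion rule.

*Notation.* $P_{\mathcal S}$ is the orthogonal projector onto $\mathcal S$, and $P_{\mathcal S}^\perp=I-P_{\mathcal S}$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\langle A,B\rangle=\Re\operatorname{tr}(A^HB)$. The $k$th largest eigenvalue is $\lambda_k$. Vector inequalities are entrywise, and $\mathrm i=\sqrt{-1}$.

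The model is given in Section II. Sections III and IV treat channel-independent and channel-dependent directions. Section V derives the large-array limits, and Sections VI and VII discuss their scope and conclude. The remaining proofs are in the supplement.

## II. Bayesian ISAC Model and Problem Formulation

### A. Bayesian Sensing Criterion

The model of [1] is used. The transmit steering vector has entries $[a(\theta)]_n=N_t^{-1/2}e^{\mathrm i\pi(n-1)\sin\theta}$, and $b(\theta)$ is its $N_r$-element receive counterpart. Target $m$ has angle $\theta_m$, complex gain $\beta_m$, and response $L_m=b(\theta_m)a^H(\theta_m)$. The derivatives $D_1,\dots,D_{3M}$ of $\sum_m\beta_mL_m$ with respect to $(\theta,\Re\beta,\Im\beta)$ are $\beta_m\dot L_m$, $L_m$, and $\mathrm iL_m$.

The posterior has a density, finite second gain moments, and finite Fisher information $J_0\succ0$. For a transmit covariance $Q$ and a sensing strength $\alpha_s>0$, the information map and the BCRB are

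$$
[\mathcal J(Q)]_{il}=\alpha_s\Re\,\mathbb E\operatorname{tr}(D_i^HD_lQ),\qquad
\Psi(Q)=\operatorname{tr}\!\big(E_\theta[J_0+\mathcal J(Q)]^{-1}E_\theta^T\big), \tag{1}
$$

where $E_\theta=[I_M,0]$. The tuple of array sizes, $\alpha_s$, and posterior is called a *sensing model*. Both $\mathcal J$ and its adjoint $\mathcal J^*$ preserve positive semidefiniteness. Their rank satisfies $d\le(7M^2+M)/2\le4M^2$ [1], [2]. For $\Lambda\ge1$, monotonicity of the inverse gives

$$
\Lambda\mathcal J(Q')\succeq\mathcal J(Q)\ \Longrightarrow\ \Psi(Q')\le\Lambda\Psi(Q). \tag{2}
$$

### B. Communication Constraints

An *instance* consists of channels $H=[h_1,\dots,h_K]$ with $K\ge1$, signal-to-interference-plus-noise ratio (SINR) targets $\gamma_k>0$, and noise powers $\sigma_k^2>0$. The power budget is scaled to one. A precoder $W$ has $K$ user columns followed by any number of probing columns. It is feasible if $\|W\|_F\le1$ and

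$$
|h_k^Hw_k|^2\ge\gamma_k\Big(\sum_{l\ne k}|h_k^Hw_l|^2+\sigma_k^2\Big),\qquad k=1,\dots,K. \tag{3}
$$

Column phases are chosen so that $h_k^Hw_k>0$. With this convention, (3) defines a closed convex set [14]. The least power satisfying (3) is the *load* $\rho$. Only instances with $\rho\le1$ are considered.

Let $\mathcal H=\operatorname{range}(H)$. A probing covariance supported on $\mathcal H^\perp$ affects no SINR. It can therefore be exchanged for any other such covariance of no larger trace.

### C. Subspace Loss

Let $p(\mathcal S)$ be the minimum of $\Psi(WW^H)$ over feasible precoders with columns in $\mathcal S$, and let $p^\star=p(\mathbb C^{N_t})$. By user-beam recovery [1, Cor. 1], these are the values of the restricted and full semidefinite programs in [1]. The loss of a subspace $\mathcal F$ after $j$ ideal expansions is

$$
\ell_j(\mathcal F)=\inf_{\dim\mathcal E\le j}\frac{p(\mathcal H+\mathcal F+\mathcal E)}{p^\star}. \tag{4}
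$$

The space $\mathcal E$ may depend on everything. The space $\mathcal F$ is called *fixed* if it depends only on the sensing model and $K$.

The following inequality is used repeatedly. For $\Lambda>1$,

$$
(A+B)(A+B)^H\preceq\Lambda AA^H+\frac{\Lambda}{\Lambda-1}BB^H. \tag{5}
$$

## III. Fixed Subspaces under Arbitrary Posteriors

### A. The Threshold at a Factor of Two

Let $q^\star(\Lambda,K,M)$ be the least $q$ with the following property. Every sensing model with $M$ targets has a fixed subspace $\mathcal F$ of dimension at most $q$ such that $\ell_0(\mathcal F)\le\Lambda$ for every $K$-user instance. All array sizes are included, and $q^\star=\infty$ if no such $q$ exists.

**Theorem 1 (3-dB threshold).** Let $K,M\ge1$.

(i) If $\Lambda<2$, then $q^\star=\infty$.

(ii) For every $\epsilon>0$, there is a constant $C_\epsilon$ such that, whenever $\Lambda\ge2+\epsilon$,

$$
q^\star\le K(2M)^{C_\epsilon}\exp\!\Big(C_\epsilon\frac{M^2\log\Lambda}{\Lambda^2}\Big).
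$$

(iii) If $2\le\Lambda\le M/40$, then

$$
q^\star\ge\frac1{160\Lambda}\exp\!\Big(\frac{M^2}{8000\Lambda^2}\Big).
$$

*Proof.* Part (i) follows from Theorem 3 with $j=0$ and $\rho>\Lambda-1$. Part (ii) follows from Proposition 1, with the parameters given in Section S1. Part (iii) is proved in Section S2. ∎

### B. Construction of a Universal Subspace

Let $n_k=\binom{d+k}{k}$ and $\tau_k=(9n_k)^{1/(2k)}$. Barvinok [10, Lemma 3.1 and Eq. (3.2.1)] shows that every compact $C\subset\mathbb R^d$ has a subset $C'$ of at most $4n_k$ points such that $\max_C|f|\le3\sqrt{n_k}\max_{C'}|f|$ for all polynomials $f$ of degree at most $k$. Applied to $k$th powers, this gives

$$
\max_C|f|\le\tau_k\max_{C'}|f|\qquad\text{for every linear }f. \tag{6}
$$

**Proposition 1 (Domination of every feasible design).** Let $k\ge1$, $\Lambda>1+\tau_k$, and $\nu=\lceil Kd\tau_k\Lambda/(\Lambda-1-\tau_k)\rceil$. There is a fixed subspace $\mathcal F$ of dimension at most $Kd+4n_k\nu$ with the following property. For every instance and every feasible $W$, some feasible $W'$ with columns in $\mathcal H+\mathcal F$ satisfies

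$$
\Lambda\mathcal J(W'W'^H)\succeq\mathcal J(WW^H).
$$

*Proof.* If $N_t\le K$, the whole space can be used. Assume $N_t>K$, and let $\mathcal T$ be the cone of positive-semidefinite matrices in the range of $\mathcal J^*$. This cone spans that $d$-dimensional range.

*Removal of dominant eigenvalues.* For $t\ge1$, the set

$$
\mathcal B_t=\{T\in\mathcal T:\lambda_{K+1}(T)\le1,\ \operatorname{tr}T\le t\}
$$

is compact and spanning. Choose $B_1,\dots,B_d\in\mathcal B_t$ whose coordinate vectors have the largest absolute determinant. By Cramer's rule, every $T\in\mathcal B_t$ equals $\sum_ic_iB_i$ with $|c_i|\le1$. If a unit vector $v$ is orthogonal to the $K$ leading eigenvectors of every $B_i$, then $v^HTv\le d$.

These eigenvectors span at most $Kd$ dimensions. Let $t\to\infty$ along a subsequence on which the projectors onto their span converge. By homogeneity, the limiting space $\mathcal U_0$ satisfies

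$$
\|P_{\mathcal U_0}^\perp TP_{\mathcal U_0}^\perp\|\le d\,\lambda_{K+1}(T),\qquad T\in\mathcal T. \tag{7}
$$

*Peeling.* For $i=1,\dots,\nu$, apply (6) to the matrices $\mathcal J(vv^H)$, where $v$ ranges over unit vectors orthogonal to $\mathcal U_0+\dots+\mathcal U_{i-1}$. Let $\mathcal U_i$ be the span of the selected vectors, and set $\mathcal F=\sum_{i=0}^\nu\mathcal U_i$. If the whole space is exhausted, there is nothing to prove.

Fix $Y\succeq0$ and write

$$
T=\mathcal J^*(Y),\qquad x=\lambda_{K+1}(P_{\mathcal F}TP_{\mathcal F}),\qquad z=\|P_{\mathcal F}^\perp TP_{\mathcal F}^\perp\|.
$$

Weyl's inequality, applied to $T=T^{1/2}P_{\mathcal F}T^{1/2}+T^{1/2}P_{\mathcal F}^\perp T^{1/2}$, gives $\lambda_{K+1}(T)\le x+z$.

Every unit vector of $\mathcal F^\perp$ was available in every round. Hence each $\mathcal U_i$ with $i\ge1$ contains a unit vector $u_i$ with $u_i^HTu_i\ge z/\tau_k$. These vectors are orthonormal and lie in $\mathcal F\cap\mathcal U_0^\perp$. The compression of $T$ to their span has its $K$ largest eigenvalues bounded by (7). Its other eigenvalues are at most $x$ by interlacing. Taking the trace gives

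$$
\nu z/\tau_k\le Kd(x+z)+\nu x.
$$

Since $Kd\tau_k/\nu\le1-(1+\tau_k)/\Lambda$, it follows that

$$
z\le(\Lambda-1)x. \tag{8}
$$

*Replacement of the omitted signal.* Let $\mathcal S=\mathcal H+\mathcal F$ and $R=P_{\mathcal S}^\perp WW^HP_{\mathcal S}^\perp$. Let $\mathcal C$ be the set of covariances supported on $\mathcal F\cap\mathcal H^\perp$ with trace at most $\operatorname{tr}R$.

If $x>0$, the $K+1$ leading eigenvectors of $P_{\mathcal F}TP_{\mathcal F}$ span a subspace of $\mathcal F$ that meets $\mathcal H^\perp$ nontrivially. Thus, in all cases, $\max_{R'\in\mathcal C}\operatorname{tr}(TR')\ge x\operatorname{tr}R$. Also $\operatorname{tr}(TR)\le z\operatorname{tr}R$. By (8),

$$
\min_{Y\succeq0,\ \operatorname{tr}Y=1}\ \max_{R'\in\mathcal C}\ \operatorname{tr}\!\big(Y[(\Lambda-1)\mathcal J(R')-\mathcal J(R)]\big)\ge0.
$$

The minimax theorem supplies one $R'\in\mathcal C$ with $(\Lambda-1)\mathcal J(R')\succeq\mathcal J(R)$. The precoder $W'=[P_{\mathcal S}W,R'^{1/2}]$ is feasible. Applying (5) with $A=P_{\mathcal S}W$ and $B=P_{\mathcal S}^\perp W$ completes the proof. ∎

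**Remark 1 (Other arrays and sampled maps).** Only linearity, positivity, and the rank of $\mathcal J$ were used. Proposition 1 therefore holds for any array geometry and for the sampled information maps of [1].

## IV. Channel-Dependent Expansion

The construction above discards the coherence between the user signals and the omitted part of the precoder. Channel-dependent directions can retain some of it. Define

$$
\Lambda_j=\frac{2}{1+\sqrt{j/K}},\qquad j=0,\dots,K.
$$

**Lemma 1 (Partial coherence).** Let $W$ be feasible, let $0\le j\le K$, and let $f$ be a real-linear map from Hermitian matrices to $\mathbb R^e$. There is a feasible precoder $[W_1,R^{1/2}]$ such that:

- $R$ is supported on $\mathcal H^\perp$;
- the columns of $W_1$ lie in $\mathcal H+\mathcal E$, where $\dim\mathcal E\le j+\lfloor\sqrt{e+1}\rfloor-1$;
- $f(W_1W_1^H+R)=f(\bar Q)$ for some $\bar Q\succeq WW^H/\Lambda_j$.

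*Proof.* For $j=0$, take $W_1=P_{\mathcal H}W$ and $R=P_{\mathcal H}^\perp WW^HP_{\mathcal H}^\perp$, and use (5).

Let $j\ge1$ and $s=\sqrt{j/K}$. Since $P_{\mathcal H}W$ has rank at most $K$, some $V$ with $K$ orthonormal columns satisfies $P_{\mathcal H}W=P_{\mathcal H}WVV^H$. Set

$$
U=P_{\mathcal H}WV,\qquad Z=P_{\mathcal H}^\perp WV,\qquad R=W(I-VV^H)W^H.
$$

Then $R$ is supported on $\mathcal H^\perp$ and $WW^H=(U+Z)(U+Z)^H+R$. For $0\preceq\Pi\preceq I_K$, the precoder

$$
W_1=\big[P_{\mathcal H}W+s^{-1}Z\Pi V^H,\ \ s^{-1}Z(\Pi-\Pi^2)^{1/2}\big]
$$

has the same SINRs as $W$. Its covariance is affine in $\Pi$:

$$
Q(\Pi)=UU^H+s^{-1}(U\Pi Z^H+Z\Pi U^H)+s^{-2}Z\Pi Z^H.
$$

At $\Pi=s^2I$,

$$
Q(s^2I)=\tfrac{1+s}2(U+Z)(U+Z)^H+\tfrac{1-s}2(U-Z)(U-Z)^H.
$$

Thus $\bar Q=Q(s^2I)+R\succeq WW^H/\Lambda_j$. Moreover, $\operatorname{tr}\bar Q=\|W\|_F^2$ because $U^HZ=0$.

Now minimize $\operatorname{tr}Q(\Pi)$ over $0\preceq\Pi\preceq I$ subject to $\operatorname{tr}\Pi=j$ and $f(Q(\Pi))=f(Q(s^2I))$. The point $s^2I$ is admissible, so a minimizer respects the power budget. Choose a minimizer that is an extreme point, and let $r$ of its eigenvalues lie in $(0,1)$.

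If $r^2>e+1$, a nonzero Hermitian perturbation on their eigenspace preserves all $e+1$ equalities, which contradicts extremality. Hence $r\le\sqrt{e+1}$. If $r=0$, then $\operatorname{rank}\Pi=j$. Otherwise, at most $j-1$ eigenvalues equal one, so $\operatorname{rank}\Pi\le j-1+r$. Take $\mathcal E=\operatorname{range}(Z\Pi)$. ∎

**Theorem 2 (Dimension–loss tradeoff).** For every sensing model, every instance, and $0\le j\le K$,

$$
\ell_{j+4M}(\{0\})\le\Lambda_j.
$$

*Proof.* Apply Lemma 1 to an optimal precoder with $f=\mathcal J$. Among covariances on $\mathcal H^\perp$ with information $\mathcal J(R)$, choose an extreme point of least trace. The same perturbation argument bounds its rank by $\sqrt d$. The total number of added directions is at most $j+\sqrt{d+1}-1+\sqrt d\le j+4M$. The loss bound follows from (2). ∎

## V. Exact Limits for Large Arrays

### A. Posterior Structure

In this section, $N_t=N_r=N\to\infty$, while $K$, $\alpha_s$, and the posterior are held constant.

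**Assumption 1 (Independent regular targets).** The pairs $(\theta_m,\beta_m)$ are mutually independent. For each $m$, the measure

$$
B\mapsto\tfrac23\pi^2\alpha_s\,\mathbb E\big[|\beta_m|^2\cos^2\theta_m\,\mathbf 1\{\sin\theta_m\in B\}\big]
$$

has a continuous density $\omega_m$ on $[-1,1]$ with $\omega_m(\pm1)=0$.

The Gaussian posteriors of [1] satisfy this assumption. For them, $\omega_m(u)$ is proportional to $\sqrt{1-u^2}$ times the sum of the angle density over the branches of $\sin\theta=u$.

Write $\omega=(\omega_1,\dots,\omega_M)^T$ and $\mathcal K=\operatorname{conv}\omega([-1,1])$. Define

$$
T_m=\frac{\alpha_s}{N}\mathbb E[|\beta_m|^2\dot L_m^H\dot L_m],\qquad t_m(Q)=\operatorname{tr}(T_mQ),\qquad T(y)=\sum_my_mT_m.
$$

Let $\Phi(t)=(\sum_m1/t_m)^{-1}$, extended by zero to the boundary of the nonnegative orthant. This function is continuous, concave, nondecreasing, and homogeneous of degree one.

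The sensitivity matrix of [1] is $T_{\rm F}=\mathcal J^*(J^{-1}E_\theta^TE_\theta J^{-1})$, taken here at the isotropic reference $J=J_0+\mathcal J(I/N)$. A *Fisher subspace* is spanned by leading eigenvectors of the compression of $T_{\rm F}$ to $\mathcal H^\perp$. It depends on the channels and is therefore treated separately from fixed subspaces.

**Lemma 2 (Large-array information).** Under Assumption 1, the following hold.

(a) For $y\ge0$, $0\preceq T(y)\preceq\big(\max_uy^T\omega(u)\big)I$. Also, $t(I/N)\to\bar t>0$.

(b) For each $u\in[-1,1]$ and each integer sequence $n_N=o(N)$, there are subspaces $\mathcal V_N(u)$ of dimension $n_N$ with $\|(T_m-\omega_m(u)I)P_{\mathcal V_N(u)}\|\to0$ for all $m$.

(c) $1/(N\Psi(Q))=\Phi(t(Q))+o(1)$ uniformly over $Q\succeq0$ with $\operatorname{tr}Q\le1$.

(d) $\|NT_{\rm F}-T(y^{\rm F})\|\to0$, where $y_m^{\rm F}=\bar t_m^{-2}$.

*Proof.* See Section S3. ∎

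### B. A Converse for Every Expansion Rule

**Theorem 3 (Unavoidable loss).** Suppose Assumption 1 holds. Fix the SINR targets, $\rho\in(0,1)$, and $0\le j\le K$, and let $\chi=(1+1/\min_k\gamma_k)\,j/K$. Let $\mathcal F_N$ be a sequence of fixed subspaces, or of Fisher subspaces, of dimension $q_N=o(N)$. There are instances with orthonormal channels and load $\rho$ for which

$$
\liminf_{N\to\infty}\ell_j(\mathcal F_N)\ge\max\Big\{\rho+\frac{1-\rho}{1-\rho+\chi\rho},\ \ \frac{2\rho}{1+\sqrt{j/K}+\sqrt{1-\rho}}\Big\}. \tag{9}
$$

The first term equals $1+\rho$ at $j=0$. The second tends to $\Lambda_j$ as $\rho\to1$.

*Proof.* Let $t^\star$ maximize $\Phi$ on $\mathcal K$. Then $t^\star>0$ and $t^\star=\sum_{i=1}^{M+1}p_i\omega(u_i)$ for a probability vector $p$. Put $\Phi^\star=\Phi(t^\star)$ and $y=\nabla\Phi(t^\star)/\Phi^\star$. Homogeneity, concavity, and optimality give $\Phi(t)\le\Phi^\star y^Tt$ and $y^T\omega(u)\le1$. By Lemma 2(a), $T(y)\preceq I$.

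*Channels.* Use Lemma 2(b) with $n_N=q_N+K(M+2)$. Successively choose mutually orthonormal vectors $v_{ki}\in\mathcal V_N(u_i)$ and $g_k\in\mathcal V_N(1)$. If $\mathcal F_N$ is fixed, choose them orthogonal to it. Let $v_k=\sum_i\sqrt{p_i}v_{ki}$. For an angle $\varphi\in(0,\pi/2)$, set

$$
h_k=\cos\varphi\,v_k+\sin\varphi\,g_k,\qquad z_k=\sin\varphi\,v_k-\cos\varphi\,g_k,\qquad \gamma_k\sigma_k^2=\rho/K.
$$

The load is $\rho$. With $G=[g_1,\dots,g_K]$ and $Z=[z_1,\dots,z_K]$, the matrix $[H,Z]$ has orthonormal columns, $G=\sin\varphi\,H-\cos\varphi\,Z$, and $\|T_mG\|\to0$.

The precoder $K^{-1/2}(\sqrt\rho H+\sqrt{1-\rho}Z)$ is feasible. Since $t(v_kv_k^H)\to t^\star$, Lemma 2(c) gives

$$
\frac1{Np^\star}\ge\Phi^\star\big(\sqrt\rho\cos\varphi+\sqrt{1-\rho}\sin\varphi\big)^2-o(1). \tag{10}
$$

*The initial subspace misses $Z$.* In both cases $\mathcal F_N\perp\mathcal H$ and $\|Z^HP_{\mathcal F_N}\|\to0$. For a fixed subspace, this holds by construction.

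For a Fisher subspace, let $u_{\rm F}$ maximize $\omega(u)^Ty^{\rm F}$, with maximum $\lambda>0$. The space $\mathcal V_N(u_{\rm F})\cap\mathcal H^\perp$ has dimension at least $q_N$. By Lemma 2(a), (b), and (d), uniformly over unit vectors $f\in\mathcal F_N$,

$$
\lambda-o(1)\le f^HT(y^{\rm F})f\le\lambda(1-\|G^Hf\|^2)+o(1).
$$

Hence $G^Hf=-\cos\varphi\,Z^Hf$ tends to zero uniformly.

*Restricted designs.* Let $W$ be feasible with columns in $\mathcal H+\mathcal F_N+\mathcal E$, where $\dim\mathcal E\le j$. The space $\mathcal E$ may be taken orthogonal to $\mathcal H+\mathcal F_N$. Put $A=H^HW$ and $B=Z^HP_{\mathcal E}W$. Then $\operatorname{rank}B\le j$ and $\|A\|_F^2+\|B\|_F^2\le1$. Since $T(y)\preceq I-GG^H+o(1)I$,

$$
\frac1{N\Psi(WW^H)}\le\Phi^\star\Gamma+o(1),\qquad \Gamma=1-\|\sin\varphi\,A-\cos\varphi\,B\|_F^2, \tag{11}
$$

uniformly in $W$ and $\mathcal E$. Two bounds on $\Gamma$ give the two terms of (9).

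*First bound.* Let $\Pi$ be an orthogonal projector of rank at most $j$ with $B\Pi=B$. Let $\xi_k$ and $\zeta_k$ be the norms of row $k$ of $A\Pi$ and of $A(I-\Pi)$. Then $|A_{kk}|\le\xi_k\sqrt{\Pi_{kk}}+\zeta_k\sqrt{1-\Pi_{kk}}$. Constraint (3) and the Cauchy–Schwarz inequality yield

$$
\frac{\gamma_k}{1+\gamma_k}\le\frac{|A_{kk}|^2}{\xi_k^2+\zeta_k^2+\sigma_k^2}\le\Pi_{kk}+(1-\Pi_{kk})\frac{\zeta_k^2}{\zeta_k^2+\sigma_k^2}.
$$

Rearranging gives $\zeta_k^2\ge(\rho/K)[1-(1+1/\gamma_k)\Pi_{kk}]$. Therefore $\|A(I-\Pi)\|_F^2\ge\rho(1-\chi)$. With $\psi=1-\rho+\chi\rho$,

$$
\Gamma\le1-\rho(1-\chi)\sin^2\varphi=\cos^2\varphi+\psi\sin^2\varphi.
$$

At $\tan\varphi=\sqrt{(1-\rho)/\rho}\,/\psi$, the ratio of the bounds (10) and (11) tends to $\rho+(1-\rho)/\psi$.

*Second bound.* Choose $\cos^2\varphi=\delta=1-\rho$, and write $A=\sqrt{\rho/K}\,[I,0]+A_1$. Since $A_{kk}\ge\sqrt{\rho/K}$, it follows that $\|A\|_F^2\ge\rho$, $\|A_1\|_F^2\le\delta$, and $\|B\|_F^2\le\delta$. The rank bound gives $\langle[I,0],B\rangle\le\sqrt j\,\|B\|_F$. Consequently,

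$$
\Gamma\le1-\rho^2+2\sqrt{\rho\delta}\,\langle A,B\rangle\le2\delta\big(1+\sqrt{j/K}+\sqrt\delta\big).
$$

The square in (10) equals $4\rho\delta$, which gives the second term. The angle that yields the larger term is used. ∎

### C. Matching Fixed Subspaces

**Lemma 3 (Replacement of probing signals).** Suppose Assumption 1 holds.

(a) For every $R\succeq0$, some $x\in\mathcal K$ satisfies $t(R)\le(\operatorname{tr}R)x$.

(b) If $q_N\to\infty$, there are fixed subspaces $\mathcal F_N$ of dimension at most $q_N$ with the following property. Uniformly in $H$ and $x\in\mathcal K$, some unit-trace covariance $R'$ on $\mathcal F_N\cap\mathcal H^\perp$ satisfies $t(R')=x+o(1)$.

*Proof.* Part (a) follows from Lemma 2(a) and the minimax theorem. For (b), take a finite grid of points $u_i$, and let $\mathcal F_N$ be the sum of $(K+1)$-dimensional spaces $\mathcal V_N(u_i)$. Each contains a unit vector orthogonal to $\mathcal H$. Mixtures of these beams realize every convex combination of the $\omega(u_i)$ up to $o(1)$. Since $\omega$ is uniformly continuous, it suffices to refine the grid slowly with $N$. ∎

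**Theorem 4 (Attainment of the limits).** Suppose Assumption 1 holds, $q_N\to\infty$, and $\bar\rho<1$. Let $c_M=\lfloor\sqrt{M+1}\rfloor-1$. Uniformly over instances of load $\rho\le\bar\rho$, the subspaces of Lemma 3 satisfy

$$
\ell_0(\mathcal F_N)\le1+\rho+o(1),\qquad \ell_{j+c_M}(\mathcal F_N)\le\Lambda_j+o(1)\quad(0\le j\le K).
$$

*Proof.* Let $W$ be optimal. Let $W_{\rm c}$ be the minimum-norm precoder of the same size satisfying (3). Then $\|W_{\rm c}\|_F^2=\rho$, and convexity gives $\langle W,W_{\rm c}\rangle\ge\rho$. Define

$$
R=\frac{(W-\rho W_{\rm c})(W-\rho W_{\rm c})^H}{1+\rho-\rho^2},\qquad\text{so that}\qquad
\operatorname{tr}R\le\frac{1-2\rho^2+\rho^3}{1+\rho-\rho^2}=1-\rho.
$$

Inequality (5), with $A=\rho W_{\rm c}$ and $\Lambda=(1+\rho)/\rho^2$, gives

$$
WW^H\preceq(1+\rho)(W_{\rm c}W_{\rm c}^H+R).
$$

By Lemma 3, some $R'$ on $\mathcal F_N\cap\mathcal H^\perp$ has the same trace as $R$ and satisfies $t(R')\ge t(R)-o(1)$. The precoder $[W_{\rm c},R'^{1/2}]$ is feasible, and its columns lie in $\mathcal H+\mathcal F_N$. Its covariance $Q'$ satisfies $t(Q')\ge t(WW^H)/(1+\rho)-o(1)$.

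For the second claim, apply Lemma 1 with $f=t$ and replace its probing covariance in the same way. This gives $t(Q')\ge t(WW^H)/\Lambda_j-o(1)$.

Finally, $W_{\rm c}$ with probing covariance $(1-\bar\rho)P_{\mathcal H}^\perp/N$ is feasible. Hence $1/(Np^\star)\ge(1-\bar\rho)\Phi(\bar t)-o(1)$. Lemma 2(c) therefore converts both additive estimates into the stated ratios. ∎

For $q_N\to\infty$ with $q_N=o(N)$, Theorems 3 and 4 show that the best fixed subspace has limiting worst-case loss exactly $1+\rho$. For $M\le2$, one has $c_M=0$. The limiting worst-case loss after $j$ ideal expansions then has supremum exactly $\Lambda_j$ over $\rho<1$.

### D. Consequences for Certified Expansion

**Corollary 1 (Required dimension and expansions).** Suppose Assumption 1 holds, and fix the SINR targets.

(i) Let $0<\rho<1$ and $\Lambda<1+\rho$. There is $c>0$ such that, for all large $N$, a fixed subspace or the Fisher ordering needs more than $cN$ dimensions to guarantee loss at most $\Lambda$ at load $\rho$.

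(ii) Let $0<\varepsilon<1/2$. Run Algorithm 1 of [1] with the isotropic reference, $o(N)$ initial Fisher directions, and outer tolerance $\varepsilon$. For all large $N$, some instance of load below one requires at least $(1-2\varepsilon)^2K$ expansions. The same holds for every other rule that adds one direction per step.

*Proof.* If (i) failed, a subsequence of subspaces of dimension $o(N)$ would contradict (9) at $j=0$.

For (ii), a relative gap of at most $\varepsilon$ within $j$ expansions implies $\ell_j\le1/(1-\varepsilon)$. Let $j$ be the largest integer below $(1-2\varepsilon)^2K$. Then $\Lambda_j>1/(1-\varepsilon)$, and (9) excludes this gap when $\rho$ is close to one. ∎

At the 1% tolerance of [1], the bound is $0.9604K$. A load near one is not essential: at load $1/2$ and SINR targets of 15 dB, the first term of (9) gives $0.93K$. Moreover, the lossless dimension bound of [1, Prop. 2] equals $2K$ for independent channels when $d\le2K$. Theorem 3 with $j=K-1$ shows that it is attained.

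The channels in Theorem 3 are adversarial. A nonvanishing loss also occurs for typical channels.

**Proposition 2 (Rayleigh channels).** Suppose Assumption 1 holds. Let $h_k\sim\mathcal{CN}(0,I/N)$ be independent, and let $\gamma_k\sigma_k^2=\rho/K$ with $0<\rho<1$. There is $c>0$ such that every sequence of fixed subspaces of dimension $o(N)$ has $\ell_0(\mathcal F_N)\ge1+c$ with probability tending to one.

*Proof.* See Section S4. ∎

## VI. Discussion and Scope

In the regime of Section V, the worst-case benefit of adapting the sensing directions to the channels is set by the load. The default parameters of [1] give $\rho\approx0.63\%$ for orthonormal channels. At that load, a suitable fixed subspace is within 1% of the optimum in the large-array limit. This statement concerns the population problem. No convergence rate is claimed, and it does not cover the finite sampled problems tested in [1].

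Proposition 1 and Theorem 2 hold at every array size, but they are existence results. The exponential bound in Theorem 1(iii) uses strongly correlated targets, a large receive array, and high sensing strength. Its constants have not been optimized.

Three questions remain open. The first is whether $q^\star$ is finite at $\Lambda=2$. The second is whether the factors $K$ and $\log\Lambda$ in Theorem 1(ii) are needed. The third is the exact loss for $0<j<K$ at a prescribed load.

## VII. Conclusion

Channel-independent subspaces of array-independent dimension can guarantee every BCRB loss above 3 dB and no loss below it. For independent regular targets on large arrays, the limiting worst-case factor is one plus the communication load. In the same regime, removing this loss near full load takes almost one added direction per user in the worst case, regardless of the expansion rule.

---

# Supplementary Material

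## S1. Proof of Theorem 1(ii)

By (2), it suffices to bound the dimension in Proposition 1.

For $\Lambda\ge20$, take $k=\lceil400d/\Lambda^2\rceil$. The estimate $n_k\le[e(1+d/k)]^k$ gives $\tau_k\le5\sqrt{1+d/k}$. Hence $1+\tau_k\le\Lambda/2$ and $\nu=O(Kd^{3/2})$. If $k=1$, then $n_k=d+1$. Otherwise, $k\le800d/\Lambda^2$ and $\log n_k\le2k\log\Lambda$.

For $2+\epsilon\le\Lambda<20$, take $k=md$. Then $n_k\le[e(1+m)]^d$ and $\tau_k\le[9e(1+m)]^{1/(2m)}$. An integer $m$ depending only on $\epsilon$ makes $\tau_k\le1+\epsilon/2$. Thus $\nu=O_\epsilon(Kd)$ and $\log n_k=O_\epsilon(d)$.

Substituting $d\le4M^2$ proves the claim in both cases. ∎

## S2. Proof of Theorem 1(iii)

Let $r=\lfloor M/(40\Lambda)\rfloor\ge1$, $\eta=r/M\le1/80$, and $n=\lceil e^{0.8r^2}/2\rceil$.

### A. A Family of Projectors

There are real rank-$r$ orthogonal projectors $\Pi_1,\dots,\Pi_n$ on $\mathbb R^M$ with

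$$
\operatorname{tr}(\Pi_i\Pi_l)\le16\eta r,\qquad i\ne l. \tag{S1}
$$

Suppose fewer than $n$ have been chosen, and draw an $M\times r$ standard Gaussian matrix $G$. The bound $\Pr\{\sigma_{\min}(G)\le\sqrt M-\sqrt r-t\}\le e^{-t^2/2}$ [15] shows that $G^TG\succeq(M/4)I$ except with probability at most $e^{-M/32}<1/2$.

Each $\|\Pi_iG\|_F^2$ is chi-squared with $r^2$ degrees of freedom. It exceeds $4r^2$ with probability at most $(4e^{-3})^{r^2/2}\le e^{-0.8r^2}$. By the union bound, some $G$ avoids all these events. The projector $G(G^TG)^{-1}G^T$ then extends the family.

### B. Realization by a Posterior

Take $N_t=2n+K-1$ and angles $\vartheta_l$ with $\sin\vartheta_l=-1+(2l-1)/N_t$. The vectors $a_l=a(\vartheta_l)$ form an orthonormal basis. For $i\le n$, let $C_i=\Pi_i$ and $C_{n+i}=\eta(I-\Pi_i)$.

The posterior is an equal mixture of $2n$ Gaussians. In component $l$, independently,

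$$
\theta\sim\mathcal N(\vartheta_l\mathbf 1,\varsigma^2I),\qquad \beta\sim\mathcal{CN}\big(0,(C_l+\varsigma^2I)/\cos^2\vartheta_l\big).
$$

Its Fisher information is finite and positive definite. The density is even in $\beta$, so the angle–gain blocks of $J_0$ and $\mathcal J(Q)$ vanish. Thus $\Psi(Q)$ is a constant multiple of $\operatorname{tr}\hat J(Q)^{-1}$, where $\hat J(Q)$ is the angle block of $J_0+\mathcal J(Q)$ divided by $\alpha_s\pi^2N_r^2/(6n)$.

With $N_t$ held constant, $N_r^{-2}\dot L^H\dot L\to(\pi^2/3)\cos^2\theta\,aa^H$ as $N_r\to\infty$. Choose $N_r$ large, then $\varsigma$ small, and then $\alpha_s$ large. Uniformly over covariances of trace at most one, this makes $\hat J(Q)$ arbitrarily close to

$$
J_\infty(Q)=\sum_{l=1}^{2n}(a_l^HQa_l)\,C_l.
$$

### C. Choice of the Channels

Let $\dim\mathcal F\le\eta n$ and $\delta=\eta^2/2$. Users $2,\dots,K$ receive the channels $a_{2n+1},\dots,a_{N_t}$, with $\sum_{k\ge2}\gamma_k\sigma_k^2\le\delta/4$. Projecting $\mathcal F$ orthogonally to these channels leaves $\mathcal H+\mathcal F$ unchanged, so assume this has been done.

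By averaging, some $i\le n$ satisfies $\|P_{\mathcal F}a_i\|^2+\|P_{\mathcal F}a_{n+i}\|^2\le\eta$. Set $h_1=a_{n+i}$ and $\gamma_1\sigma_1^2=1-\delta$.

In the full space, give power $1-\delta$ to $h_1$ and probing power $3\delta/4$ to $a_i$, and serve the other users along their channels. Then

$$
\operatorname{tr}J_\infty^{-1}=\frac{4r}{3\delta}+\frac{M-r}{(1-\delta)\eta}<\frac{1.9\,r}{\delta}. \tag{S2}
$$

Now let $W$ be feasible in $\mathcal H+\mathcal F$. Its power orthogonal to $h_1$ is at most $\delta$. Write any column as $w=f+h$ with $f\in\mathcal F$ and $h\in\mathcal H$. Then

$$
|a_i^Hw|^2\le\eta\|f\|^2\le\frac{\eta}{1-\eta}\|(I-h_1h_1^H)f\|^2\le2\eta\|(I-h_1h_1^H)w\|^2.
$$

Hence $a_i^HWW^Ha_i\le2\eta\delta$. Moreover, $\operatorname{tr}(\Pi_iC_{n+i})=0$, and $\operatorname{tr}(\Pi_iC_l)\le16\eta r$ for $l\notin\{i,n+i\}$ by (S1) and the definition of $C_l$. Therefore

$$
\operatorname{tr}\big(\Pi_iJ_\infty(WW^H)\big)\le18\eta r\delta. \tag{S3}
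$$

Choose the approximation in Section S2-B so close that (S2) and (S3) hold for $\hat J$ with constants $2$ and $19$. The required accuracy does not depend on $\mathcal F$ or $i$. Since $\operatorname{tr}\hat J^{-1}\ge r^2/\operatorname{tr}(\Pi_i\hat J)$,

$$
\ell_0(\mathcal F)\ge\frac1{38\eta}>\Lambda.
$$

Thus $q^\star>\eta n$. The stated bound follows from $r\ge M/(80\Lambda)$. ∎

## S3. Proof of Lemma 2

Let $X=\operatorname{diag}\big((n-\frac{N+1}2)/N\big)_{n=1}^N$ and $\kappa=(1-N^{-2})/12$. Then $\|X\|\le1/2$, $a^HXa=0$, and $a^HX^2a=\kappa$. Since $L=aa^H$ and $\dot L=\mathrm i\pi N\cos\theta\,(XL-LX)$,

$$
T_m=\kappa A_m+XA_mX,\qquad A_m=\pi^2\alpha_sN\,\mathbb E[|\beta_m|^2\cos^2\theta_m\,L_m]. \tag{S4}
$$

The matrix $A_m$ is Toeplitz with symbol $3\omega_m$, that is,

$$
[A_m]_{nn'}=\frac12\int_{-1}^13\omega_m(u)e^{\mathrm i\pi u(n-n')}\,du.
$$

**(a)** The norm of a Toeplitz matrix is at most the maximum modulus of its symbol. The bound on $T(y)$ follows from $3(\kappa+1/4)\le1$. Taking the trace in (S4) gives $\bar t_m=\frac14\int\omega_m>0$.

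**(b)** The standard banded approximation is used [16]. Fix $\eta\in(0,1)$. Approximate each $3\omega_m$ within $\eta$ by a trigonometric polynomial $s_m$ of degree at most $k$. Its Toeplitz matrix $\tilde A_m$ has bandwidth $k$, and $\|A_m-\tilde A_m\|\le\eta$.

Let $v$ have entries $\nu^{-1/2}e^{\mathrm i\pi un}$ on $\nu$ consecutive antennas and zeros elsewhere. The residual $(\tilde A_m-s_m(u)I)v$ is supported within distance $k$ of the two ends of this block. Its entries are $O(\nu^{-1/2})$, so a value of $\nu$ independent of $N$ makes its norm at most $\eta$.

Place $\lfloor\eta N/(\nu+2k)\rfloor$ such blocks among the first $\eta N$ antennas, separated by $2k$ unused antennas. Their residuals have disjoint supports. Every unit vector $v$ in their span therefore satisfies

$$
\|(A_m-3\omega_m(u)I)v\|\le3\eta,\qquad \|(X+\tfrac12I)v\|\le\eta.
$$

By (S4), $\|(T_m-\omega_m(u)I)v\|=O(\eta+N^{-2})$. For each $\eta$, the span eventually has dimension above $n_N$. Letting $\eta$ decrease slowly proves (b).

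**(c)** For an independent copy $\theta_m'$ of $\theta_m$, dominated convergence gives

$$
\|\mathbb EL_m\|_F^2=\mathbb E|a^H(\theta_m)a(\theta_m')|^2\to0.
$$

The gain-diagonal entries of $\mathcal J(Q)$ are therefore $o(1)$. Its angle-diagonal entries equal $Nt_m(Q)=O(N)$. By positive semidefiniteness, the gain block is $o(1)$ and the angle–gain block is $o(\sqrt N)$.

The Cauchy–Schwarz inequality and (S4) give

$$
\|\mathbb E[\beta_m\cos\theta_mL_m]\|^2\le\frac{\|A_m\|}{\pi^2\alpha_sN}\,\|\mathbb EL_m\|=o(1/N).
$$

Thus $\|\mathbb E[\beta_m\dot L_m]\|=o(\sqrt N)$. By independence, the off-diagonal angle entries are $o(N)$. With $S=\operatorname{blkdiag}(N^{-1/2}I_M,I_{2M})$, uniformly in $Q$,

$$
S\mathcal J(Q)S=\operatorname{blkdiag}(\operatorname{diag}t(Q),0)+o(1),\qquad SJ_0S\to\operatorname{blkdiag}(0,J_{0,\beta\beta}), \tag{S5}
$$

where $J_{0,\beta\beta}\succ0$ is the gain block of $J_0$.

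The angle Schur complement $\Sigma$ of $S[J_0+\mathcal J(Q)]S$ is therefore $\operatorname{diag}t(Q)+o(1)$, and $N\Psi(Q)=\operatorname{tr}\Sigma^{-1}$. The function $\Sigma\mapsto1/\operatorname{tr}\Sigma^{-1}$ extends continuously by zero to singular positive-semidefinite matrices. Its uniform continuity on bounded sets proves (c).

**(d)** Let $J=J_0+\mathcal J(I/N)$ and $C=(SJS)^{-1}E_\theta^T$. By (S5), $C\to[\operatorname{diag}(\bar t)^{-1},0]^T$. Uniformly over unit vectors $v$,

$$
Nv^HT_{\rm F}v=\operatorname{tr}\big(C^TS\mathcal J(vv^H)SC\big)=v^HT(y^{\rm F})v+o(1).\qquad∎
$$

## S4. Proof of Proposition 2

All limits in this proof are in probability. For deterministic matrices $B_N$ of bounded norm, the entries of $H^HB_NH$ have variance $O(1/N)$. Hence

$$
H^HB_NH=(\operatorname{tr}B_N/N)I+o(1). \tag{S6}
$$

In particular, $H^HH\to I$, $H^HT_mH\to\bar t_mI$, $\|P_{\mathcal F_N}H\|\to0$, and $\|P_{\mathcal F_N}T_mH\|\to0$.

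Write a feasible restricted precoder as $W=HC+F$, with the columns of $F$ in $\mathcal F_N$. Uniformly over these precoders,

$$
\|C\|_F^2+\|F\|_F^2\le1+o(1),\qquad \|C\|_F^2\ge\rho-o(1),\qquad t(WW^H)=\|C\|_F^2\,\bar t+t(FF^H)+o(1).
$$

Apply Lemma 3(a) to $\max\{\|C\|_F^2-\rho,0\}I/N+FF^H$. This gives $t(WW^H)\le\rho\bar t+(1-\rho)x+o(1)$ for some $x\in\mathcal K$. Let $t^\circ=\rho\bar t+(1-\rho)x^\circ>0$ maximize $\Phi$ over vectors of this form. The restricted value of $1/(N\Psi)$ is then at most $\Phi(t^\circ)+o(1)$.

Set $y=\nabla\Phi(t^\circ)>0$ and $T=T(y)$. For small $\eta>0$, use the full-space user beams

$$
\sqrt{\rho/K}\,\big[H(H^HH)^{-1}+\eta P_{\mathcal H}^\perp TH\big].
$$

They satisfy (3) with power $\rho+O(\eta^2)+o(1)$. By Lemma 3(b), the remaining power can be spent on $\mathcal H^\perp$ with information $x^\circ+o(1)$ per unit power. The resulting information vector is $t^\circ+\Delta$, where $\|\Delta\|=O(\eta)+o(1)$. By (S6),

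$$
y^T\Delta=2\eta\rho\Big[\frac{\operatorname{tr}T^2}N-\Big(\frac{\operatorname{tr}T}N\Big)^2\Big]+O(\eta^2)+o(1).
$$

The bracket is at least the empirical variance of the diagonal of $T$. By (S4), that diagonal is a positive constant times $\kappa+X_{nn}^2$, so its variance has a positive limit.

Since $\Phi$ is smooth at $t^\circ$, a small constant $\eta$ raises its value above $\Phi(t^\circ)$ by a positive constant. Lemma 2(c) completes the proof. ∎
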